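# Feature Differential Privacy without a Public Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature differential privacy protects the part of each record that a public feature does not reveal. The training algorithm of Mahloujifar, Guo, Suh and Chaudhuri relies on a *public loss* that predicts each gradient from the public feature, and adds noise proportional to the prediction error $\tau$. A good predictor, however, may have to be learned from the protected data. We ask whether it needs to be public, and show that it does not.

Any non-private learner can supply the predictor. For convex losses on $n$ records in dimension $d$, we obtain the excess risk $\tilde O(\tau\sqrt d/(n\epsilon))$ of a public predictor, plus the learner's failure rate and a dimension-free term. When the gradients are an unknown $s$-smooth function of an evenly spread $p$-dimensional public feature, we determine the minimax risk up to a constant factor. It is $\sqrt d\,(n\epsilon)^{-1-s/p}$ times an explicit power of $\log(1/\delta)$, and can vanish even for $d\gg(n\epsilon)^2$. These gains cannot in general be had by first learning the predictor privately.

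## 1. Introduction

Differential privacy (DP) charges for every attribute of a record, including those that are not secret. Feature DP [1] lowers this charge by declaring a function $\Psi(x)$ of each record public. To exploit it, [1] splits the loss as $\ell(w,x)=\ell_{pub}(w,\Psi(x))+\ell_{priv}(w,x)$. If $\ell_{priv}$ is $\tau$-Lipschitz, the noise scales with $\tau$. The gain therefore depends on how well $\nabla\ell_{pub}$, which we call the *surrogate*, predicts the true gradient.

Suppose a hospital may disclose low-resolution versions of its scans. A natural surrogate upsamples each scan and takes the gradient at the result. The best upsampler is trained on the protected scans themselves, and it may memorize them. Training it privately can be harder than the original task.

This leads to our question: *does the public loss have to be public?* There is reason to hope not, because the surrogate is added and then subtracted. We turn this cancellation into algorithms that train surrogates with no privacy protection and never release them.

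**Our contributions:**

1. We give a feature-DP optimizer that accepts any non-private learner of surrogates. Its privacy requires no assumption on the learner or the data. The dimension-dependent term in its risk matches the guarantee for a public surrogate (Theorems 1 and 2).
2. For surrogates that are accurate on every record, we remove the remaining terms. This takes $O(\log(1/\delta)/\epsilon)$ runs of the learner, however long training lasts (Theorem 3).
3. We prove matching upper and lower bounds when the unknown surrogate is smooth in the public feature (Theorem 4).
4. We exhibit data on which hidden surrogates have error $\tilde O(1/\sqrt d)$, while every privately released surrogate has error $\Omega(1)$ (Proposition 1).

## 2. Related Work

To our knowledge, earlier analyses of surrogate-based feature-DP training all take the surrogate to be public. We draw on the following lines of work.

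- **Feature and label DP:** FusionDP [2] improves the surrogate of [1] by imputing with a model that never sees the protected values. Ghazi et al. [3] add noise in the span of the gradients of all possible labels. Our noise is similar in spirit, but its directions are secret. For $\mathsf k$ possible private values, [4] obtains excess risk $\tilde O((\log\mathsf k)^{1/4}/\sqrt{n\epsilon})$.
- **Non-private teachers:** Aggregating non-private models goes back to [5, 6]. Closest in purpose is Lebeda et al. [7], who estimate a scalar treatment effect with hidden nuisance models. They use the $O(1/m)$ sensitivity of an average of $m$ models. We need noise of scale $\tau/n$ in almost every direction.
- **Concentrated inputs:** FriendlyCore [8] and Ashtiani and Liaw [9] average points that lie in an unknown small ball, and Asi and Liu [10] apply such filtering to gradients. This corresponds to a surrogate that ignores the public feature. Our Lemma 1 follows the weighting idea of [8, 9]. Algorithm 2 uses propose-test-release [11].
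- **Data-dependent noise:** Brown et al. [12] shape Gaussian noise by an unreleased covariance, and [13] obtains noise proportional to least-squares residuals. Both analyze specific estimators, whereas our learner is arbitrary.
- **Lower bounds:** We use padding [14], tracing [15] and group privacy [16]. Lower bounds for averaging in an unknown ball appear in [17].

## 3. Preliminaries

**Notations:** A dataset is $S=(x_1,\dots,x_n)$, with public features $u_i=\Psi(x_i)$. Throughout, $n\ge3$, $0<\epsilon\le1$ and $0<\delta\le1/n$. We write
$$\lambda=\ln(1/\delta),\qquad \beta=\delta/10,\qquad \mu=\frac{\epsilon}{4\sqrt{\ln(1/\beta)}}.$$
All maps are assumed measurable, and $C$ denotes a sufficiently large constant.

**Definition 1 (Feature DP [1]).** Two datasets are neighbors if they differ in one record and have the same public features. A mechanism $M$ is $(\epsilon,\delta)$-feature DP if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

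This is the replacement notion; unordered datasets can be shuffled first. By [1, Proposition 1], it implies the simulation-based insertion/deletion notion with the same parameters.

The parameter set $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$. Each loss $\ell(\cdot,x)$ is convex, with a chosen subgradient $g(w,x)$ of norm at most $1$. The *excess risk* of $w$ is $\frac1n\sum_i\ell(w,x_i)$ minus the minimum of this average over $\mathcal W$. It is at most $2$.

**Definition 2 (Surrogate).** A surrogate is a map $F(w,u)\in\mathbb R^d$. Its failure rate at radius $\tau$ is
$$\mathrm{err}_\tau(F,w)=\tfrac1n\,\big|\{i:\|g(w,x_i)-F(w,u_i)\|>\tau\}\big|.$$
A *teacher* is a surrogate computed non-privately from some of the records. We project its values onto the unit ball, which cannot increase its failure rate.

Given a public loss whose gradient never fails at radius $\tau$, the algorithm of [1] with a tuned step size has excess risk $\tilde O(\tau\sqrt d/(n\epsilon))$. This is our benchmark.

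## 4. Optimization with Hidden Surrogates

We train $m$ teachers and combine their predictions record by record. Fix $\tau>0$. For predictions $f_1,\dots,f_m\in\mathbb R^d$, define weights, an *agreement* $A$ and a *center* $c$ by
$$\omega_j=\Big(\tfrac2m\big|\{j':\|f_j-f_{j'}\|\le2\tau\}\big|-1\Big)_+,\qquad A=\frac1m\sum_j\omega_j,\qquad c=\frac{\sum_j\omega_jf_j}{\sum_j\omega_j}.$$
We set $c=0$ if $A=0$.

**Lemma 1.**

(a) *If a fraction $V>1/2$ of the predictions lie within $\tau$ of a point $g$, then $A\ge V(2V-1)$ and $\|c-g\|\le3\tau$.*

(b) *Changing $K\le m/5$ predictions changes $A$ by at most $3K/m$. If $A\ge2/3$, it moves $c$ by at most $36K\tau/m$.*

**Challenge 1–One teacher affects every record:** The obvious approach is to clip each gradient to a ball around its center. But one teacher can move all the centers by about $\tau/m$ in the same direction. If a fraction $\gamma$ of the gradients are clipped, the average can move by about $\gamma\tau/m$, which may far exceed $\tau/n$. We therefore discard poorly predicted gradients and keep the others unchanged.

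**Challenge 2–Discarding has large sensitivity:** A private value now decides whether a vector of norm up to $1$ enters the sum. However, that vector is within $3\tau$ of the center $c_i$, so we can hide the decision by adding noise along $c_i$. These directions are secret, but they carry independent mean-zero coefficients. A teacher's influence on their sum therefore grows like $\sqrt n$ rather than $n$, and a small isotropic noise hides it.

---

**Algorithm 1: Gradient descent with teacher-shaped noise**

**Require:** dataset $S$, learner $\mathcal A$, block size $b\le n$, radius $\tau$, fixed $w_1\in\mathcal W$.

1. Set $m=\lfloor n/b\rfloor$ and $T=\lfloor m^2\mu^2/(C_0n\lambda^3)\rfloor$, for a large absolute constant $C_0$. If $T=0$, return $w_1$. Set $\sigma=6\sqrt T/\mu$ and $\sigma_0^{-2}=200\ln(4n^2/\beta)$.
2. Independently for each $j\le m$, run $\mathcal A$ on $b$ records drawn uniformly with replacement, obtaining a teacher $F_j$.
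3. For $t=1,\dots,T$:
   - For each $i$, let $g_i=g(w_t,x_i)$. Let $A_i,c_i$ be the agreement and center of $(F_j(w_t,u_i))_{j\le m}$. Let $V_i$ be the fraction of these predictions within $\tau$ of $g_i$.
   - Add independent $\mathcal N(0,\sigma_0^2)$ noise to each $A_i$ and $V_i$, obtaining votes $\tilde A_i,\tilde V_i$. Set $h_i=\mathbf 1[\tilde A_i\ge0.8]$ and $a_i=h_i\mathbf 1[\tilde V_i\ge0.8]$.
   - Draw $(\xi,Z)\sim\mathcal N(0,\sigma^2I_{n+d})$ and set
   $$\hat g_t=\frac1n\Big(\sum_ia_ig_i+\sum_ih_i\xi_ic_i+\tau Z\Big),\qquad w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\eta\hat g_t).$$
4. Return $\frac1T\sum_{t\le T}w_t$.

---

The step size $\eta$ is independent of the data and is specified in the proofs.

**Privacy analysis:** The teachers may memorize their inputs, and they need not be accurate.

**Theorem 1 (Privacy).** *For every learner $\mathcal A$, Algorithm 1 is $(\epsilon,\delta)$-feature DP.*

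**Remark 1.** The proof uses neither convexity nor the bound on the gradients, and it covers the release of all iterates.

**Utility analysis:** Let $\gamma=\sup_w\mathbb E\,\mathrm{err}_\tau(F_1,w)$. The supremum is outside the expectation. A teacher can thus be any regression method, refitted to the gradients of its block at each $w$, and no uniform convergence over $w$ is needed.

**Theorem 2 (Excess empirical risk).** *The expected excess risk of Algorithm 1 is*
$$O\Big(\frac{\tau\sqrt{d\lambda}}{n\epsilon}+\gamma+\frac{b\lambda^2}{\epsilon\sqrt n}\Big).$$

Neither the learner's sample size $b$ nor its failure rate $\gamma$ multiplies $\sqrt d$.

**Case Study: Linear surrogates.** Let $\phi(u)\in\mathbb R^k$ be a known embedding with $\|\phi(u)\|\le1$.

**Corollary 1.** *Given $B,\tau>0$, suppose that for each $w$ some unknown $\Theta_w\in\mathbb R^{d\times k}$ satisfies $\|\Theta_w\|_F\le B$ and $\|g(w,x_i)-\Theta_w\phi(u_i)\|\le\tau$ for all $i$. Then an $(\epsilon,\delta)$-feature-DP algorithm has expected excess risk*
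$$O\Big(\frac{\tau\sqrt{d\lambda}}{n\epsilon}+\big(\lambda^2+\ln(2+B/\tau)\big)\sqrt{\frac{k}{\epsilon\sqrt n}}\Big).$$

This surrogate has $dk$ unknown parameters at every iterate, yet the additional term does not grow with $d$.

## 5. Optimal Rates with Uniformly Accurate Teachers

If the teachers predict every record well, no gradient is clipped and Challenge 1 does not arise. Privacy must still hold when they do not. We therefore record all conflicts during training and run one private test at the end.

---

**Algorithm 2: Gradient descent with a conflict test**

**Require:** dataset $S$, radius $\tau$, number of iterations $T$, fixed $w_1\in\mathcal W$.

1. Set $r=8+(8/\epsilon)\ln(1/\beta)$, $m=\lceil18r\rceil$ and $\sigma=15\sqrt T/\mu$.
2. Using only public features, choose $m$ disjoint blocks of records. Compute $F_j$ from block $j$ and the public features, by any method.
3. Start with an empty graph whose vertices are the teachers and the records. For $t=1,\dots,T$:
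   - Join teachers $j,j'$ if $\|F_j(w_t,u_i)-F_{j'}(w_t,u_i)\|>2\tau$ for some $i$. Join teacher $j$ to record $i$ if $\|F_j(w_t,u_i)-g(w_t,x_i)\|>\tau$.
   - With $g_i,c_i$ as in Algorithm 1, let $\tilde g_i$ be the projection of $g_i$ onto the ball of radius $3\tau$ about $c_i$.
   - Draw $Z\sim\mathcal N(0,\sigma^2I_d)$. Set $\hat g_t=\frac1n(\sum_i\tilde g_i+\tau Z)$ and $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\eta\hat g_t)$.
4. Draw $\vartheta\in[0,r-4]$ with density proportional to $\exp(-\frac\epsilon4|\vartheta-\frac{r-4}2|)$. If the maximum matching of the graph has size at most $\vartheta$, return $\frac1T\sum_{t\le T}w_t$. Otherwise return $w_1$.

---

**Theorem 3 (Privacy and utility).** *Algorithm 2 is $(\epsilon,\delta)$-feature DP. If $\mathrm{err}_\tau(F_j,w)=0$ for all $j,w$, and $T\ge(n\mu/\tau)^2/d$, its expected excess risk is $O(\tau\sqrt{d\lambda}/(n\epsilon))$.*

**Case Study: Smooth surrogates.** Let the public features lie in $[0,1)^p$. Call them *$\kappa$-regular* if every half-open axis-parallel subcube of volume $v\ge\kappa\ln n/n$ contains between $nv/\kappa$ and $\kappa nv$ of them. Independent uniform features have this property with high probability, for a suitable $\kappa=\kappa(p)$.

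For $s>0$, put $s_0=\lceil s\rceil-1$. A map $f:[0,1]^p\to\mathbb R^d$ is *$s$-smooth* if it is $C^{s_0}$ and each partial derivative $\partial f$ of order $s_0$ satisfies $\|\partial f(u)-\partial f(u')\|\le\|u-u'\|_\infty^{s-s_0}$. A dataset is *$(s,\tau)$-predictable* if there is a surrogate $F$ such that, for all $w$, the map $F(w,\cdot)$ is $s$-smooth and $\mathrm{err}_\tau(F,w)=0$. The algorithm knows $s$ and $\tau$, but not $F$.

Our lower bounds use the *linear loss*. Here a record is $(u,v)$ with $\|v\|\le1$ and $u$ public, $\mathcal W$ is the unit ball, and $\ell(w,(u,v))=-\langle w,v\rangle$.

**Theorem 4 (Minimax excess risk).** *Fix $s,p,\kappa$, on which all constants may depend. Let $\tau\in[0,1]$, $\delta\le n^{-C}$, $d\ge C\lambda$ and $n\ge C\lambda/\epsilon$. Fix any $\kappa$-regular public features, and put*
$$\mathcal R=\min\Big\{1,\ \frac{\sqrt{d\lambda}}{n\epsilon}\Big(\tau+\Big(\frac{\lambda}{n\epsilon}\Big)^{s/p}\Big)\Big\}.$$

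(a) *For every loss, some $(\epsilon,\delta)$-feature-DP algorithm has expected excess risk $O(\mathcal R)$ on all $(s,\tau)$-predictable datasets with these public features.*

(b) *For the linear loss, every $(\epsilon,\delta)$-feature-DP algorithm has expected excess risk $\Omega(\mathcal R)$ on some such dataset.*

**Comparison with earlier bounds:** Take $\tau=0$ and ignore logarithms. DP-SGD gives $\sqrt d/(n\epsilon)$ [14]. The bound of [1] is the same here, because every fixed surrogate has error at least $1$ on some dataset in the class. The bound of [4] becomes $d^{1/4}/\sqrt{n\epsilon}$ after discretizing the unit ball. All three are trivial for $d\ge(n\epsilon)^2$. Our risk vanishes whenever $d\ll(n\epsilon)^{2+2s/p}$, and part (b) shows that this range is the largest possible.

**Comparison with publishing the surrogate:** One could instead learn a surrogate privately and pass it to the algorithm of [1]. The next result shows that this can forfeit the whole gain.

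**Proposition 1.** *Let $\delta\le n^{-10}$ and $d\ge C\lambda$, and suppose the number $m$ in Algorithm 2 divides $n$. For the linear loss there is a distribution over datasets such that:*

(a) *With probability at least $0.99$, the dataset has teachers that never fail at radius $O(\sqrt{\lambda/d})$, and Algorithm 2 has expected excess risk $O(\lambda/(n\epsilon))$.*

(b) *Every surrogate $F$ output by an $(\epsilon,\delta)$-feature-DP mechanism has $\mathbb E\,\mathrm{err}_{1/10}(F,w)\ge0.7$ for every $w$.*

## 6. Discussion and Conclusion

Feature DP can benefit from the predictability of the protected attributes even when the prediction rule is too sensitive to release. For smooth rules, the benefit is a polynomially faster rate, which we have determined exactly.

Our results are theoretical. Both algorithms use full batches and evaluate every teacher at every step, and practical mini-batch versions remain to be designed. We also do not know whether the last term of Theorem 2 is necessary. Its factor $b$ arises because the secret noise directions are exposed anew at each iteration.

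## Appendix: Proofs

We first record two standard facts in the form we need.

**Lemma 2 (Gaussian composition).** *Let $P,P'$ be laws of transcripts generated in finitely many stages. Given the past, each stage either has the same law under both, at cost $0$, or has laws $\mathcal N(y,\Sigma)$ and $\mathcal N(y',\Sigma)$ with $\Sigma\succ0$, at cost $(y-y')^\top\Sigma^{-1}(y-y')$. Then every $[0,1]$-valued function $\varphi$ of the transcript satisfies*
$$\mathbb E_P\varphi\le e^{\epsilon/2}\,\mathbb E_{P'}\varphi+\beta+P(\text{total cost}>\mu^2).$$

*Proof.* Let the costs be $\Delta_l^2$, with sum $\Gamma$. Under $P$, the log-likelihood ratio is $\Gamma/2+X$, where $X=\sum_l\Delta_lN_l$ and each $N_l$ is standard normal given the past. Thus $\mathbb E\,e^{zX-z^2\Gamma/2}=1$ for all real $z$. Markov's inequality with $z=\sqrt{2\ln(1/\beta)}/\mu$ gives
$$P\big(X>\mu\sqrt{2\ln(1/\beta)},\ \Gamma\le\mu^2\big)\le\beta.$$
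The claim follows since $\mu^2/2+\mu\sqrt{2\ln(1/\beta)}\le\epsilon/2$. ∎

**Lemma 3 (Inexact descent).** *Suppose $\hat g_t=\frac1n\sum_ig(w_t,x_i)-e_t+N_t$, where $\mathbb E[N_t\mid w_t]=0$, $\mathbb E\|e_t\|\le\zeta$ and $\mathbb E\|\hat g_t\|^2\le G^2$. With $\eta=2/(G\sqrt T)$, the average iterate has expected excess risk at most $2G/\sqrt T+2\zeta$.*

*Proof.* Let $w^*$ be a minimizer. Telescoping $\|w_t-w^*\|^2$ gives
$$\sum_t\langle\hat g_t,w_t-w^*\rangle\le\frac2\eta+\frac\eta2\sum_t\|\hat g_t\|^2.$$
Take expectations, then use convexity and $\|w_t-w^*\|\le2$. ∎

**Proof of Lemma 1.** Call two predictions adjacent if they are within $2\tau$.

(a) The $Vm$ predictions near $g$ are pairwise adjacent, so each has weight at least $2V-1$. A prediction of positive weight is adjacent to more than $m/2$ predictions, and hence to one of these. It therefore lies within $3\tau$ of $g$. So does the convex combination $c$.

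(b) Use primes for the changed list. The weight of each unchanged prediction moves by at most $2K/m$. Hence $\|\omega-\omega'\|_1\le3K$, which gives the first claim.

Now let $A\ge2/3$. Some unchanged index $j$ has $\omega_j\ge1/2$, since otherwise $mA\le(m+K)/2\le0.6m$. For this index, $\omega'_j\ge1/2-2/5>0$. In either list, two predictions of positive weight have a common adjacent prediction. So all predictions of positive weight, in both lists, lie within $4\tau$ of $f_j$.

Put mass $\omega_l$ at $f_l$ for each $l$, and do the same for the changed list. The two measures differ by at most $3K$ in total variation norm: the changed indices contribute at most $2K$, but we can do better by coupling them. Explicitly, write $y_l=f_l-f_j$, $y'_l=f'_l-f_j$ and $\bar c'=c'-f_j$. Since $\sum_l\omega'_l(y'_l-\bar c')=0$,
$$mA\,(c-c')=\sum_l\big[\omega_l(y_l-\bar c')-\omega'_l(y'_l-\bar c')\big].$$
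An unchanged index contributes at most $(2K/m)\cdot8\tau$. A changed index $l$ contributes at most $8\tau$. Indeed, its term is a convex combination of $0$, $f_l-c'$, $c'-f'_l$ and $f_l-f'_l$ involving only predictions of positive weight, and these predictions and $c'$ lie in one ball of radius $4\tau$. Therefore $\|c-c'\|\le24K\tau/(mA)\le36K\tau/m$, which is the only bound we use. ∎

**Proof of Theorem 1.** Assume $T\ge1$, and put $K=\lceil2+\ln(1/\beta)\rceil=O(\lambda)$. For large $C_0$ we have $m\ge5K$ and $T\le n$. By the choice of $\sigma_0$, all $2nT$ vote noises are at most $0.1$ in absolute value, except with probability $\beta$. We regard the records and the teachers as separate inputs to the loop, and change them in turn.

*Step 1: one record changes and the teachers are fixed.* Let $i$ be the changed index. In each iteration, let the transcript contain the vote noises and then $\hat g_t$. The first stage has cost $0$. Given it, all $h_l$ and $c_l$ agree in the two runs. So $\hat g_t$ is Gaussian in both runs with covariance $(\sigma/n)^2UU^\top$, where
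$$U=[\,h_1c_1,\dots,h_nc_n,\ \tau I_d\,].$$
The means differ by $1/n$ times
$$a_ig_i-a_i'g_i'=(a_i-a_i')h_ic_i+a_i(g_i-c_i)-a_i'(g_i'-c_i).$$
Suppose the vote noises are at most $0.1$. Then $a_i=1$ implies $V_i\ge0.7$, so $\|g_i-c_i\|\le3\tau$ by Lemma 1(a). The same holds for $a_i'$ and $g_i'$.

The displayed vector therefore equals $Uv$ for some $v$ with $\|v\|^2\le\max\{6^2,\,1+3^2\}=36$. Since $U^\top(UU^\top)^{-1}U$ is an orthogonal projection, the stage costs at most $36/\sigma^2=\mu^2/T$. Lemma 2 now compares the two runs with factor $e^{\epsilon/2}$ and additive term $2\beta$.

*Step 2: at most $K$ teachers change arbitrarily and the records are fixed.* This time let the transcript contain the votes $(\tilde A_i,\tilde V_i)_i$, then $\xi$, then $\hat g_t$. Each $A_i$ moves by at most $3K/m$ and each $V_i$ by at most $K/m$. So the votes cost at most $10nK^2/(m\sigma_0)^2$. Given the votes, all $a_i$ and $h_i$ agree in the two runs. The stage $\xi$ costs $0$. The last stage costs $\|Y\|^2/(\tau\sigma)^2$, where
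$$Y=\sum_ih_i\xi_i(c_i-c_i').$$
Suppose the first run's vote noises in this iteration are at most $0.1$. Then $h_i=1$ implies $A_i\ge0.7$, so $\|c_i-c_i'\|\le36K\tau/m$ by Lemma 1(b). Conditionally on the past and the votes, $Y$ is a centered Gaussian vector with $\mathbb E\|Y\|^2\le y^2$, where $y=36K\tau\sigma\sqrt n/m$. By Gaussian concentration, $\|Y\|\le y(1+\sqrt{2\ln(n/\beta)})$ except with probability $\beta/n$.

Thus, except with probability $2\beta$, the total cost is $O(Tn\lambda^3/m^2)$. This is at most $\mu^2$ for large $C_0$. By Lemma 2, every $[0,1]$-valued function $\varphi$ of the iterates satisfies
$$\mathbb E\,\varphi\le e^{\epsilon/2}\,\mathbb E'\varphi+3\beta.\tag{1}$$

*Step 3: combining.* For neighboring datasets, use the same sampled indices and the same coins for $\mathcal A$. The number $X$ of times the changed index is sampled is binomial with mean at most $1$. Hence $\mathbb Ee^X\le e^2$ and $\Pr[X>K]\le\beta$. When $X\le K$, at most $K$ teachers differ. Steps 1 and 2 then give factor $e^\epsilon$, with total additive term at most $2\beta+3e^{1/2}\beta+\beta\le\delta$. ∎

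**Proof of Theorem 2.** If $T=0$, then $b\lambda^2/(\epsilon\sqrt n)=\Omega(1)$ and the bound is trivial. Otherwise $1/\sqrt T=O(b\lambda^2/(\epsilon\sqrt n))$.

We first use privacy to control adaptivity, as in [18]. Fix $j$ and $t$, and let $w'_t$ be the iterate obtained when $F_j$ is replaced by the zero map. The teachers are independent, so $w_t'$ is independent of $F_j$. Applying (1) conditionally on the teachers and then averaging gives
$$\mathbb E\,\mathrm{err}_\tau(F_j,w_t)\le e^{1/2}\,\mathbb E\,\mathrm{err}_\tau(F_j,w_t')+3\beta\le2\gamma+3\beta.$$
Averaging over $j$ shows that $\mathbb E\frac1n\sum_i(1-V_i)\le2\gamma+3\beta$. The expected fraction of records with $V_i<29/30$ is therefore at most $60\gamma+90\beta$.

Every other record has $A_i\ge0.9$ by Lemma 1(a), and so is kept whenever the vote noises are at most $0.1$. Hence $e_t=\frac1n\sum_i(1-a_i)g_i$ satisfies $\mathbb E\|e_t\|\le60\gamma+91\beta$.

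The noise from $\xi$ and $Z$ is conditionally centered, and $\|c_i\|\le1$. So Lemma 3 applies with $G^2=1+\sigma^2(n+d\tau^2)/n^2$. The expected excess risk is at most
$$\frac2{\sqrt T}+\frac{12(\sqrt n+\tau\sqrt d)}{n\mu}+120\gamma+182\beta.$$
Since $\mu=\Theta(\epsilon/\sqrt\lambda)$ and $\beta\le1/n$, this is the claimed bound. ∎

**Proof of Corollary 1.** We use online ridge regression with its usual potential argument [19]. Fix $w$ and put $\rho=\tau^2/B^2$. The teacher scans its block and maintains a list $I$, initially empty. It predicts $\Theta\phi(u)$, where $\Theta$ attains
$$J=\min_\Theta\ \rho\|\Theta\|_F^2+\sum_{i\in I}\|g(w,x_i)-\Theta\phi(u_i)\|^2.$$
It appends the current record to $I$ exactly when the prediction error $e$ has norm greater than $2\tau$.

Let $H=\rho I_k+\sum_{i\in I}\phi(u_i)\phi(u_i)^\top$, and let $q=\phi(u)^\top H^{-1}\phi(u)$ for the record about to be appended. Appending it multiplies $\det H$ by $1+q$. By completing the square, it increases $J$ by $\|e\|^2/(1+q)$.

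Since $\rho^k\le\det H\le(\rho+n)^k$, at most $N_1=k\log_2(1+n/\rho)$ updates have $q>1$. Every other update increases $J$ by at least $2\tau^2$. After $N$ updates, evaluating the objective at $\Theta_w$ gives $J\le(N+1)\tau^2$. Thus $2(N-N_1)\le N+1$, that is, $N\le2N_1+1$.

Let the teacher stop after a uniformly random number of records in $\{0,\dots,b-1\}$. The next record is uniform in $S$, so the teacher's expected failure rate at radius $2\tau$ is at most $(2N_1+1)/b$ for each $w$.

We may assume $k\le\epsilon\sqrt n$, since otherwise the bound is trivial. Apply Theorems 1 and 2 with radius $2\tau$ and $b=\lceil(k\epsilon\sqrt n)^{1/2}\rceil$. ∎

**Proof of Theorem 3.** Fix neighbors $S,S'$ and any coins used by the teachers. The two runs differ in one record and at most one teacher. For a transcript $(\hat g_1,\dots,\hat g_T)$, let $\nu_t,\nu_t'$ be the matching numbers of the two graphs at iteration $t$. They are nondecreasing in $t$ and determined by $\hat g_1,\dots,\hat g_{t-1}$. The graphs agree after deleting two vertices, so $|\nu_t-\nu_t'|\le2$.

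*Sensitivity.* Suppose $\nu_t\le r-2$. Then both graphs have vertex covers of size at most $2r\le m/9$. The teachers outside a cover are pairwise within $2\tau$ on every record, so every $A_i\ge\frac89\cdot\frac79>\frac23$. By Lemma 1(b), every center moves by at most $36\tau/m$.

A record outside the cover has $V_i\ge8/9$, so $\tilde g_i=g_i$ by Lemma 1(a). Among the unchanged records, only those in one of the two covers can therefore have $\tilde g_i\ne\tilde g_i'$. There are at most $4r$ of them.

Let $\Pi$ be the projection onto the ball of radius $3\tau$ about $0$. Then $\tilde g_i=g_i-(\mathrm{Id}-\Pi)(g_i-c_i)$, which is $1$-Lipschitz in $c_i$. The changed record contributes at most $6\tau+36\tau/m$. In total,
$$\Big\|\sum_i\tilde g_i-\sum_i\tilde g_i'\Big\|\le6\tau+(4r+1)\frac{36\tau}m\le15\tau.$$

*Privacy.* Let $P,P'$ be the transcript laws. Define a hybrid law $Q$ that uses the mean from $S'$ at iteration $t$ if $\nu_t\le r-2$, and the mean from $S$ otherwise. The total cost between $P$ and $Q$ is always at most $T(15/\sigma)^2=\mu^2$.

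Fix an output event $E$. Let $\varphi$ and $\varphi'$ be its probabilities given the transcript, when the final test uses $\nu_T$ and $\nu_T'$ respectively. Shifting $\vartheta$ by at most $2$ changes its density by a factor of at most $e^{\epsilon/2}$, apart from an end interval of mass at most $\beta$. Hence $\varphi\le e^{\epsilon/2}\varphi'+\beta$.

By monotonicity of $\nu_t$, the densities of $Q$ and $P'$ agree on $\{\nu_T\le r-2\}$. Outside this set, $\nu'_T>r-4$, so the test for $S'$ rejects and $\varphi'$ is constant. Thus $\mathbb E_Q\varphi'=\mathbb E_{P'}\varphi'$. Lemma 2 gives
$$\mathbb E_P\varphi\le e^{\epsilon/2}\big(e^{\epsilon/2}\,\mathbb E_Q\varphi'+\beta\big)+\beta\le e^\epsilon\,\mathbb E_{P'}\varphi'+\delta.$$

*Utility.* If no teacher ever fails, the graph stays empty, no gradient is clipped, and the test accepts. Lemma 3 with $\zeta=0$ and $G^2=1+d\tau^2\sigma^2/n^2$ bounds the risk by $2/\sqrt T+30\tau\sqrt d/(n\mu)$. ∎

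**Proof of Theorem 4(a).** Polynomials of degree at most $s_0$ on the unit cube form a finite-dimensional space. Their Lipschitz constants are therefore bounded by a fixed multiple of their sup norms. So there is an integer $q=q(s,p)$ with the following property. If a cube is divided into $q^p$ equal subcubes and a set $X$ has one point in each, then $\sup|P|\le2\max_X|P|$ on the cube for all such polynomials $P$. By duality, each $u$ in the cube has weights $\chi_v(u)$, $v\in X$, with
$$\sum_v|\chi_v(u)|\le2,\qquad P(u)=\sum_v\chi_v(u)P(v)\quad\text{for all such }P.$$

Let $J$ be the largest integer with $n(qJ)^{-p}\ge\kappa m$, where $m=\Theta(\lambda/\epsilon)$ is as in Algorithm 2. The hypothesis on $n$ gives $J\ge1$, and $J^{-p}=O(\lambda/(n\epsilon))$. Divide $[0,1)^p$ into cubes of side $1/J$, and divide each cube into $q^p$ subcubes. Since $m\ge\ln n$, regularity puts at least $m$ records in every subcube. Give each teacher its own record from each subcube.

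The teacher predicts $\sum_v\chi_v(u)g(w,x_v)$, summing over its records $x_v$ in the cube that contains $u$. By Taylor's theorem, for each $w$ the gradients of all records in a cube lie within $\tau+CJ^{-s}$ of the values of one vector polynomial of degree at most $s_0$. The weights reproduce this polynomial, so no teacher fails at radius $3(\tau+CJ^{-s})$. Apply Theorem 3, and recall that the excess risk is always at most $2$. ∎

The two lower bounds share a tracing lemma. Call a standard Gaussian vector in $\mathbb R^d$ *typical* if its norm lies in $[0.99\sqrt d,1.01\sqrt d]$. When $d\ge C\lambda$, any $2n$ standard Gaussian vectors are all typical with probability at least $0.99$.

**Lemma 4 (Tracing).** *Let $\delta\le n^{-10}$, $d\ge C\lambda$ and $N\le n$. Suppose $0<20\alpha\le R$ and $\alpha\sqrt d\ge16RN\sqrt\lambda$. For independent standard Gaussian vectors $z_0,\dots,z_N$, put*
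$$\theta=Rz_0/\sqrt d,\qquad y_j=\theta+\alpha z_j/\sqrt d\quad(1\le j\le N).$$
*Let $S$ be a function of $(y_1,\dots,y_N)$ with fixed public features, such that changing one $y_j$ changes at most $\lambda/(2\epsilon)$ records. If $M$ is $(\epsilon,\delta)$-feature DP with values in the unit ball, then $\Pr[\langle M(S),\theta\rangle\ge R/2]\le1/4$.*

*Proof.* Write $w=M(S)$ and $\bar y=\frac1N\sum_jy_j$. Let $E$ be the event $\langle w,\bar y\rangle\ge R/4$. If all $z_j$ are typical, then $\langle w,\theta\rangle\ge R/2$ implies $E$. It therefore suffices to show $\Pr[E]\le0.24$.

The differences $y_j-\bar y$ are independent of the pair $(\bar y,\sum_{j\ge1}z_j)$. So, given $y_1,\dots,y_N$ and the coins of $M$, the sum $\sum_{j\ge1}z_j$ is Gaussian with mean
$$\frac{\alpha\sqrt d}{R^2+\alpha^2/N}\,\bar y.$$
On $E$, with conditional probability at least $1/2$, we thus have $\sum_{j\ge1}\langle w,z_j\rangle\ge\alpha\sqrt d/(8R)\ge2N\sqrt\lambda$. Hence
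$$\Pr[E]\le2\sum_{j=1}^N\Pr[\langle w,z_j\rangle\ge2\sqrt\lambda].$$

Now build the dataset with an independent copy in place of $z_j$. The resulting output $w'$ is independent of $z_j$, so $\Pr[\langle w',z_j\rangle\ge2\sqrt\lambda]\le e^{-2\lambda}$. The two datasets differ in at most $\min\{n,\lambda/(2\epsilon)\}$ records. Group privacy, applied conditionally on all the Gaussian vectors, gives
$$\Pr[\langle w,z_j\rangle\ge2\sqrt\lambda]\le e^{\lambda/2}(e^{-2\lambda}+n\delta)\le2n\sqrt\delta.$$
Therefore $\Pr[E]\le4n^2\sqrt\delta\le4/27$. ∎

**Proof of Theorem 4(b).** Let $J$ be the smallest positive integer with $2^p\kappa nJ^{-p}\le\lambda/(2\epsilon)$. Then $J^{-p}=\Theta(\lambda/(n\epsilon))$. Since $\lambda\ge C\ln n$, regularity applies to all cubes of side at least $1/(2J)$.

Fix a nonnegative $C^\infty$ function $\psi$ that vanishes outside $(-1,1)^p$, is at least $2^{-p}$ on $[-\frac12,\frac12]^p$, and has integer translates summing to $1$. List the functions $\psi(Ju-z)$, for $z\in\{0,\dots,J\}^p$, as $\psi_1,\dots,\psi_{N_0}$. They sum to $1$ on the unit cube, and $N_0\le n$. By regularity, each $\psi_j$ is nonzero on at most $\lambda/(2\epsilon)$ records, and
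$$\pi_j:=\frac1n\sum_i\psi_j(u_i)=\Omega(J^{-p}).$$

For a small constant $c_1\le1/80$, set
$$\alpha=c_1\max\{\tau,J^{-s}\},\quad D=\tfrac1{16}\sqrt{d/\lambda},\quad N=\min\{N_0,\lfloor D/20\rfloor\},\quad R=\min\{\tfrac12,\alpha D/N\}.$$
These parameters satisfy the hypotheses of Lemma 4. If $N<N_0$, then $\alpha D/N\le40\alpha\le1/2$. Draw $\theta$ and the $y_j$ as in the lemma, and put $v(u)=\sum_{j\le N}\psi_j(u)y_j$. The private part of record $i$ is $v(u_i)$ projected onto the unit ball.

*The dataset is predictable.* Suppose all $z_j$ are typical. Then $\|y_j\|<1$, so the projection has no effect. If $N=N_0$, then $v=\theta+\sum_j\psi_j\,(y_j-\theta)$. If $N<N_0$, then $\|y_j\|\le42\alpha$. In both cases, $v$ is a constant plus a combination of the $\psi_j$ with coefficients of norm at most $42\alpha$.

So $v$ lies within $42\alpha$ of a constant. The supports of the $\psi_j$ have bounded overlap, so its order-$s$ Hölder seminorm is $O(\alpha J^s)$. If $\tau\ge J^{-s}$, a constant surrogate shows that the dataset is $(s,\tau)$-predictable. Otherwise the surrogate $-v$ does, for small enough $c_1$.

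*The risk is large.* Put $\pi=\sum_{j\le N}\pi_j$. For typical $z_j$, the mean private vector is $\bar v=\pi(\theta+e)$, with $\|e\|\le0.06R$ and $\|\theta\|\ge0.99R$. Any $w$ with $\langle w,\theta\rangle<R/2$ then has excess risk
$$\|\bar v\|-\langle w,\bar v\rangle\ge\pi R\,(0.99-0.12-0.5)\ge\pi R/3.$$
By Lemma 4, with probability at least $0.74$ the vectors are typical and the output is such a $w$. So some predictable dataset has expected excess risk $\Omega(\pi R)$.

If $R=\alpha D/N$, then $\pi R=\Omega(\alpha DJ^{-p})=\Omega(\alpha\sqrt{d\lambda}/(n\epsilon))$. Otherwise $N=N_0$, $\pi=1$ and $R=1/2$. In both cases $\pi R=\Omega(\mathcal R)$. ∎

**Proof of Proposition 1.** Divide the records into $n/m$ clusters of size $m$, and let the public feature be the cluster index. Split each cluster into $N=O(1)$ groups of at most $\lambda/(2\epsilon)$ records. Independently for each cluster, draw $\theta,y_1,\dots,y_N$ as in Lemma 4, with $R=1/2$ and $\alpha=8N\sqrt{\lambda/d}\le1/40$. The records of group $j$ receive $y_j$, projected onto the unit ball. With probability at least $0.99$, all the Gaussian vectors are typical, and then the projection has no effect.

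(a) On this event, the private vectors in a cluster are within $3\alpha$ of each other. Let teacher $j$ predict, on each cluster, the gradient of that cluster's $j$-th record. These teachers never fail at radius $3\alpha$, and Theorem 3 gives risk $O(\alpha\sqrt{d\lambda}/(n\epsilon))=O(\lambda/(n\epsilon))$.

(b) Fix $w$ and a record $i$, and let $\theta$ be the vector drawn for its cluster. Suppose the Gaussian vectors are typical and $F(w,u_i)$ is within $1/10$ of $g(w,x_i)$. Then $-F(w,u_i)$ is within $0.13$ of $\theta$, while $\|\theta\|\ge0.495$. The unit vector along $-F(w,u_i)$ therefore has inner product at least $\sqrt{0.495^2-0.13^2}>R/2$ with $\theta$.

This unit vector is a post-processing of $F$. By Lemma 4, applied conditionally on the other clusters, its inner product with $\theta$ reaches $R/2$ with probability at most $1/4$. Each record is thus missed by more than $1/10$ with probability at least $0.74$. ∎
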